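# Sparse Group Lasso: Consistency from One Random Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression with many grouped covariates calls for estimators that select both groups and variables within groups. Chatterjee, Steinhaeuser, Banerjee, Chatterjee and Ganguly gave a finite-sample consistency theorem for one such estimator, the *Sparse Group Lasso* (SGL). We give a short, self-contained proof of this theorem, with the same threshold for the penalty and with smaller error and failure probability. Gaussian concentration and the Sudakov–Fernique inequality are replaced by a test of the noise against *one random direction*, which needs only a ratio of volumes and Pythagoras' theorem. The proof covers tree-structured norms and dependent sub-Gaussian noise. The printed statement needs corrections, which we make explicit and justify by counterexamples.

**Keywords:** Sparse Group Lasso, statistical consistency, sub-Gaussian vectors

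## 1 Introduction

Covariates often come in groups. In climate prediction, for example, several quantities are recorded at each location, and only a few quantities at a few locations are expected to matter. The *Sparse Group Lasso* [7] encodes this expectation by combining an $\ell_1$ penalty with a group penalty. The main theoretical result of Chatterjee et al. [6, Theorem 2] bounds its estimation error at an explicit penalty level. Later work has obtained optimal rates under other design conditions and penalty choices [5]. Our subject is the proof of the theorem in [6].

That proof starts from the general theory of decomposable regularizers [11]. It then controls the dual norm of the noise through Jensen's inequality, concentration of Lipschitz functions and the Sudakov–Fernique inequality. For squared loss, the general theory can be replaced by the familiar "basic inequality" [3, 4, 13]. The remaining difficulty is to show that the noise, projected on an $m$-dimensional subspace, has length at most $\sigma(2\sqrt m+u)$ outside an event of probability $2e^{-u^2/2}$.

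Several methods give bounds of this type. Gaussian concentration, used in [6, 11] and recently in [15], is a substantial theorem, and it does not cover all the noise allowed in [6]. A covering argument [14] does cover such noise, but the customary $1/2$-net gives $2\sigma\sqrt{2m\log5+u^2}$, which is too large for the stated penalty. Variational bounds [1] and convex-order comparison [12] also lose constant factors.

Closest to our argument are those of Hsu, Kakade and Zhang [8] and of Liu, Power and Chen [9]. They average the moment generating function over a Gaussian or spherical direction, estimate the resulting integral, and optimize a Chernoff bound. Their constants are better than ours, but their hypothesis is stronger than the tail bound assumed in [6].

We borrow the idea of averaging over directions and apply it directly to the tail event. No integral then has to be evaluated and no net has to be constructed. The volume comparison that we use is the classical one behind estimates of covering numbers and spherical caps [2, 14]. The contributions of this paper are:

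1. A one-paragraph proof of the noise bound, with the required constants, from the tail assumption alone.

2. A complete proof of the consistency theorem that invokes no outside result. Its deterministic half is the standard basic inequality, for which we claim no novelty.

3. Counterexamples showing why the statement in [6] cannot be read literally.

Section 2 states the problem and Section 3 contains the whole proof. The counterexamples are in Section 4, and Section 5 concludes.

## 2 Problem Statement

We observe $y=X\theta^*+w$, where $X\in\mathbb R^{n\times p}$ is the design and $w\in\mathbb R^n$ is noise. Throughout, $\|\cdot\|$ is the Euclidean norm and $\Pi_E$ is the orthogonal projection on a subspace $E$. Given a norm $r$ and $\lambda>0$, the estimator is any

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\Big\{\frac1{2n}\|y-X\theta\|^2+\lambda r(\theta)\Big\}.\tag{2.1}$$

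**SGL and Tree-Structured Norms:** Let $\mathcal G^0,\dots,\mathcal G^h$ be partitions of $\{1,\dots,p\}$, each refining the next. For positive weights $\alpha_i$ with sum $1$, put

$$r=\sum_{i=0}^h\alpha_i r_i,\qquad r_i(\theta)=\sum_{G\in\mathcal G^i}\|\theta_G\|.\tag{2.2}$$

The coarsest partition $\mathcal G^h$ consists of $T$ groups $G_1,\dots,G_T$, each of size at most $m$. The triangle inequality gives $r_h\le r_i$ for every $i$, so $r_h\le r$. SGL is the case $r=\alpha\|\cdot\|_1+(1-\alpha)r_h$, with groups of equal size and $p=Tm$.

**The Published Bound:** Let $k>0$ and

$$\lambda\ge\frac{2\sigma}{\sqrt n}\Big\{2(1+\sqrt m)+\sqrt{2(k+1)\log(pT)}\Big\}.\tag{2.3}$$

Let $A$ be a subspace of dimension $s_A$, and write $\rho=r(\Pi_{A^\perp}\theta^*)$. Under the assumptions recalled below, which define $\sigma$, $\kappa$ and $\tau$, Theorem 2 of [6] asserts that the SGL estimator satisfies

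$$\|\hat\theta-\theta^*\|^2\le\frac{9\lambda^2}{\kappa^2}s_A+\frac\lambda\kappa\{2\tau^2+4\rho\}\tag{2.4}$$

with probability at least $1-2/(pT)^k$.

Taken literally this is false, for two reasons. First, $A$ cannot be arbitrary. The derivation in [6] tacitly bounds a squared compatibility constant by $s_A$. We cover every case in which that step is valid, and also every coordinate subspace $A$. Second, the term $2\lambda\tau^2/\kappa$, inherited from [11], scales incorrectly and should be $2\tau^2/\kappa$. The printed term follows from our bound when $\lambda\ge1$, when $\tau=0$, or when $\theta^*\in A$.

## 3 Consistency of Sparse Group Lasso

**3.1 Formulation:** We treat $X$ as fixed. For a random design, the assumptions and results are read conditionally on $X$. The only assumption on the noise is [6, (3.6)]: for some $\sigma>0$,

$$\mathbb P(|\langle v,w\rangle|\ge\delta)\le2e^{-\delta^2/(2\sigma^2)}\quad\text{for all unit vectors }v\text{ and all }\delta>0.\tag{3.5}$$

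The design is normalized by blocks, as in [6, (3.16)]:

$$\|X_{G_t}v\|\le\sqrt n\,\|v\|\quad\text{for all }v\text{ and }t=1,\dots,T.\tag{3.6}$$

In [6] this condition is said to follow from normalizing the columns. Section 4.3 shows that it has to be assumed.

**3.2 Assumptions on Regularizer and Loss:** The two remaining hypotheses are also those of [6]. The norm $r$ is *decomposable* over a pair of subspaces $A\subseteq B$:

$$r(a+v)=r(a)+r(v)\quad\text{for all }a\in A,\ v\in B^\perp.\tag{3.7}$$

The loss satisfies *restricted strong convexity* with curvature $\kappa>0$ and tolerance $\tau$:

$$\frac{\|X\Delta\|^2}{2n}\ge\kappa\|\Delta\|^2-\tau^2\quad\text{on}\quad\mathbb C=\{\Delta: r(\Pi_{B^\perp}\Delta)\le3r(\Pi_B\Delta)+4\rho\}.\tag{3.8}$$

Let $\Psi(B)=\max\{r(v):v\in B,\ \|v\|\le1\}$ be the compatibility constant. Put $a=\Pi_A\theta^*$, let $s$ be the number of nonzero coordinates of $a$, and set

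$$\psi=\min\{\Psi(B),\sqrt s\}.$$

**3.3 Analysis for Tree-Structured Norms:** We first bound the error on the event

$$\frac1n\langle w,Xv\rangle\le\frac\lambda2\,r(v)\quad\text{for all }v\in\mathbb R^p,\tag{3.9}$$

and then show that this event is likely.

**3.3.1 Using Decomposability:** Assume (3.9) and let $\Delta=\hat\theta-\theta^*$. Compare the objective (2.1) at $\hat\theta$ and at $\theta^*$, and use $r(\theta^*-a)=\rho$. This gives the basic inequality

$$0\le\frac{\|X\Delta\|^2}{2n}\le\frac{\langle w,X\Delta\rangle}n+\lambda\{r(\theta^*)-r(\theta^*+\Delta)\}\le\lambda(F+2\rho),\tag{3.10}$$

where $F=\frac12r(\Delta)+r(a)-r(a+\Delta)$. By (3.7) and the triangle inequality,

$$r(a+\Delta)\ge r(a)+r(\Pi_{B^\perp}\Delta)-r(\Pi_B\Delta).$$

Since also $r(\Delta)\le r(\Pi_B\Delta)+r(\Pi_{B^\perp}\Delta)$, we obtain

$$F\le\tfrac32r(\Pi_B\Delta)-\tfrac12r(\Pi_{B^\perp}\Delta).\tag{3.11}$$

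As $F+2\rho\ge0$, it follows that $\Delta\in\mathbb C$.

**3.3.2 Using Restricted Strong Convexity:** By (3.11), $F\le\frac32\Psi(B)\|\Delta\|$.

We can also count active groups level by level, as in [10]. By (2.2), $F$ is a weighted sum of the terms

$$\tfrac12\|\Delta_G\|+\|a_G\|-\|a_G+\Delta_G\|.$$

Each term is at most $\frac32\|\Delta_G\|$, and is nonpositive if $a_G=0$. Each partition has at most $s$ groups with $a_G\ne0$, so Cauchy–Schwarz gives $F\le\frac32\sqrt s\,\|\Delta\|$.

Thus $F\le\frac32\psi\|\Delta\|$. Combining (3.8) with (3.10),

$$\kappa\|\Delta\|^2-\tau^2-2\lambda\rho\le\tfrac32\lambda\psi\|\Delta\|\le\frac\kappa2\|\Delta\|^2+\frac{9\lambda^2\psi^2}{8\kappa}.$$

Rearranging proves the deterministic bound:

**Theorem 1** *Let $r$ be a norm of the form (2.2), and assume (3.7) and (3.8). On the event (3.9), every solution of (2.1) satisfies*

$$\|\hat\theta-\theta^*\|^2\le\frac{9\lambda^2}{4\kappa^2}\psi^2+\frac{2\tau^2+4\lambda\rho}\kappa.\tag{3.12}$$

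**3.3.3 Bounds for $\lambda$:** If the noise has a long projection on a subspace, then a random direction in that subspace has a definite chance of detecting it. Assumption (3.5) says that detection is rare.

Let $E\subseteq\mathbb R^n$ have dimension $d\ge1$, let $z=\Pi_Ew$, and fix $b\ge2$. Independently of $w$, draw $V$ uniformly from the ball of radius $b+1$ about the origin of $E$, and put $U=V/\|V\|$. Condition on a value of $w$ with $\|z\|\ge\sigma b\sqrt d$. The unit ball of $E$ centered at $c=bz/\|z\|$ lies inside the large ball, so it contains $V$ with probability $(b+1)^{-d}$. When it does, the line spanned by $U$ passes within distance $1$ of $c$. Pythagoras' theorem then gives $\langle U,c\rangle^2\ge b^2-1$, and hence

$$\langle U,w\rangle^2=\langle U,z\rangle^2=\frac{\|z\|^2}{b^2}\langle U,c\rangle^2\ge\sigma^2d(b^2-1).$$

Averaging over $w$, and then applying (3.5) conditionally on $U$, we get

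$$(b+1)^{-d}\,\mathbb P\big(\|z\|\ge\sigma b\sqrt d\big)\le\mathbb P\big(\langle U,w\rangle^2\ge\sigma^2d(b^2-1)\big)\le2e^{-d(b^2-1)/2}.$$

For $b\ge2$ we have $b+1\le3e^{b-2}\le e^{2b-5/2}$. Therefore $\mathbb P(\|z\|\ge\sigma b\sqrt d)\le2e^{-d(b-2)^2/2}$. The choice $b=2+u/\sqrt d$ proves the following lemma, which is trivial for $E=\{0\}$.

**Lemma 1** *Assume (3.5). For every subspace $E$ of dimension at most $m$ and every $u\ge0$,*

$$\mathbb P\big(\|\Pi_Ew\|\ge\sigma(2\sqrt m+u)\big)\le2e^{-u^2/2}.$$

Apply the lemma to the column spaces $E_1,\dots,E_T$ of $X_{G_1},\dots,X_{G_T}$. With probability at least $1-2Te^{-u^2/2}$, all $T$ projections of $w$ have length at most $\sigma(2\sqrt m+u)$. In that case (3.6) gives, for every $v\in\mathbb R^p$,

$$\langle w,Xv\rangle=\sum_{t=1}^T\langle\Pi_{E_t}w,X_{G_t}v_{G_t}\rangle\le\sigma(2\sqrt m+u)\sqrt n\;r_h(v).$$

Since $r_h\le r$, only the coarsest level matters, as was already observed in [6]. We have proved:

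**Lemma 2** *Assume (3.5) and (3.6), and let $u\ge0$. If $\lambda\ge2\sigma(2\sqrt m+u)/\sqrt n$, then (3.9) holds with probability at least $1-2Te^{-u^2/2}$.*

**Other Group Norms:** Theorem 1 and Lemma 2 remain valid if the groups in (2.2) carry the $\ell_\nu$ norm, $2\le\nu\le\infty$, and the right side of (3.6) is $\sqrt n\|v\|_\nu$. The only change is to use $\|\Delta_G\|_\nu\le\|\Delta_G\|$ before Cauchy–Schwarz. Our threshold then has $\sqrt m$ where [6, Lemma 2] has $m^{1-1/\nu}\ge\sqrt m$.

**3.4 Analysis of Sparse Group Lasso:** Take $u=\sqrt{2(k+1)\log(pT)}$. Every $\lambda$ satisfying (2.3) meets the condition of Lemma 2, and

$$2Te^{-u^2/2}=\frac2{p\,(pT)^k}\le\frac2{(pT)^k}.$$

If $A$ is spanned by coordinate vectors, then $\psi^2\le s\le s_A$, whether or not $A$ consists of whole groups.

This includes every $A$ for which (3.7) holds with $B=A$. Indeed, (3.7) then forces $\|x\pm v\|_1=\|x\|_1+\|v\|_1$ for all $x\in A$ and $v\in A^\perp$. Such $x$ and $v$ have disjoint supports, so each coordinate vector lies in $A$ or in $A^\perp$.

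Finally, if $\theta^*\in A$, then $\rho=0$ and $\mathbb C$ is a cone. Applying (3.8) to $t\Delta$, dividing by $t^2$ and letting $t\to\infty$ shows that (3.8) then holds with $\tau=0$.

**3.4.1 Main Result:** Together with these observations, Theorem 1 and Lemma 2 yield the consistency theorem.

**Theorem 2** *Let $r$ be the SGL norm, and assume (3.5)–(3.8) for subspaces $A\subseteq B$ with $\dim A=s_A$. Let $k>0$ and let $\lambda$ satisfy (2.3). With probability at least $1-2/(p\,(pT)^k)$, every solution of (2.1) satisfies (3.12). In particular, if $A$ is a coordinate subspace, or $B=A$, or $\Psi^2(B)\le s_A$, then*

$$\|\hat\theta-\theta^*\|^2\le\frac{9\lambda^2}{4\kappa^2}s_A+\frac{2\tau^2}\kappa+\frac{4\lambda}\kappa\,r(\Pi_{A^\perp}\theta^*).\tag{3.13}$$

*If in addition $\lambda\ge1$, or $\tau=0$, or $\theta^*\in A$, then (2.4) holds as printed.*

Since $pT\le p^2$, we also recover the rate in [6, Corollary 1].

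**Corollary 1** *In the setting of (3.13), let $\theta^*\in A$ and take equality in (2.3). With the same probability,*

$$\|\hat\theta-\theta^*\|^2\le\frac{9\lambda^2s_A}{4\kappa^2}=O\Big(\frac{\sigma^2s_A}{\kappa^2}\cdot\frac{m+(k+1)\log p}n\Big).$$

*This is $O(\log p/n)$ when $\sigma,\kappa,s_A,m$ and $k$ are fixed.*

## 4 Limits of the Printed Statement

The following examples are not used in the proof. They show why we depart from the wording of [6]. We write $\mathbf 1$ for the all-ones vector.

In the first two examples, $n=p$, $X=\sqrt n\,I$, $w=0$, $k=1$ and $T>36$. Condition (3.5) then holds for every $\sigma>0$, so any $\lambda>0$ is admissible. The estimator is the unique minimizer of $\frac12\|\theta-\theta^*\|^2+\lambda r(\theta)$.

**4.1 Arbitrary Subspaces:** Let $\theta^*=2\lambda\mathbf 1$, $A=\operatorname{span}(\mathbf 1)$ and $B=\mathbb R^p$. Then (3.7) is trivial, and (3.8) holds with $\kappa=1/2$ and $\tau=0$.

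At a positive multiple of $\mathbf 1$, the gradient of $r$ is $\gamma\mathbf 1$, where $\gamma=\alpha+(1-\alpha)/\sqrt m\in[m^{-1/2},1]$. Hence $\hat\theta=\theta^*-\gamma\lambda\mathbf 1$, and the squared error is $\gamma^2p\lambda^2\ge T\lambda^2$. The right side of (2.4) is only $36\lambda^2$.

**4.2 The Tolerance Term:** Let $\theta^*=\lambda e_1$ and $A=B=\{0\}$, so that $\rho=\lambda$. Since $\langle\theta^*,\theta\rangle\le\lambda r(\theta)$ for all $\theta$, we have $\hat\theta=0$.

On $\mathbb C$ we have $\|\Delta\|\le r(\Delta)\le4\lambda$, so (3.8) holds with $\kappa=8$ and $\tau^2=128\lambda^2$. Then (2.4) reads $\lambda^2\le32\lambda^3+\lambda^2/2$, which fails for $\lambda<1/64$.

**4.3 Column Normalization:** Let $T=1$, $m=p=16$ and $\alpha=1/5$. Let every column of $X$ equal a vector $x$ with $\|x\|=\sqrt n$, so the columns are normalized but (3.6) fails. Take $w\sim N(0,\sigma^2I)$, $\theta^*=0$, $A=B=\{0\}$ and equality in (2.3). Then $\mathbb C=\{0\}$ and we may take $\tau=0$. The bound (2.4) would give $\hat\theta=0$ with probability at least $1-2\cdot16^{-k}$.

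Differentiating the objective along $\mathbf 1$ shows that $0$ is a minimizer only if $16\langle x,w\rangle/n\le\lambda r(\mathbf 1)=32\lambda/5$. For the standard normal variable $g=\langle x,w\rangle/(\sigma\sqrt n)$, this means

$$g\le8+\tfrac45\sqrt{2(k+1)\log16}.$$

As $k\to\infty$, this inequality fails with probability $16^{-(16/25+o(1))k}$, which eventually exceeds $2\cdot16^{-k}$.

## 5 Conclusion

The consistency theorem for SGL, in its corrected form, follows from the basic inequality and one geometric observation: a random line has a quantifiable chance of passing close to a given point. This observation replaces the concentration and comparison theorems of the original proof. It reaches the original penalty threshold under the original tail assumption, and it applies unchanged to tree-structured norms of any depth.

## References

[1] S. Bahmani, "Variational tail bounds for norms of random vectors and matrices," arXiv:2503.17300, 2025.

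[2] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.

[3] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Annals of Statistics*, vol. 37, pp. 1705–1732, 2009.

[4] P. Bühlmann and S. van de Geer, *Statistics for High-Dimensional Data*. Springer, 2011.

[5] T. T. Cai, A. R. Zhang, and Y. Zhou, "Sparse group Lasso: Optimal sample complexity, convergence rate, and statistical inference," arXiv:1909.09851, 2019.

[6] S. Chatterjee, K. Steinhaeuser, A. Banerjee, S. Chatterjee, and A. Ganguly, "Sparse group Lasso: Consistency and climate applications," in *SIAM International Conference on Data Mining*, 2012.

[7] J. Friedman, T. Hastie, and R. Tibshirani, "A note on the group lasso and a sparse group lasso," arXiv:1001.0736, 2010.

[8] D. Hsu, S. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, vol. 17, 2012.

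[9] Z. Liu, S. Power, and Y. Chen, "A new proof of sub-Gaussian norm concentration inequality," arXiv:2503.14347, 2025.

[10] I. Melnyk and A. Banerjee, "Estimating structured vector autoregressive model," arXiv:1602.06606, 2016.

[11] S. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu, "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers," *Statistical Science*, vol. 27, no. 4, pp. 538–557, 2012.

[12] A. Song and M. Talagrand, "A very short proof of the subgaussian convex-order comparison theorem," arXiv:2610.07876, 2026.

[13] S. van de Geer, "Weakly decomposable regularization penalties and structured sparsity," arXiv:1204.4813, 2012.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] J. Yu and B. Jin, "Norm-equation methods for structured group-penalized regression," arXiv:2611.25668, 2026.
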